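\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}

\title{One Contract for Every Demand Process:\\
Coordinating No-Regret Learners in a Multi-Echelon Supply Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

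\begin{document}
\maketitle

\begin{abstract}
Contracts that coordinate a multi-echelon supply chain are built around a model of demand, which is either given or estimated. We show that no model is needed. For a serial chain with any number of stages and any lead times, we construct a single budget-balanced contract that coordinates the chain under \emph{every} bounded demand process, however correlated or nonstationary. Firms announce only their desired inventory levels. Each firm can secure a certain expected cost whatever the others do, and these costs add up to the cost of the optimal dynamic policy. Hence every equilibrium is first-best, and for \emph{arbitrary} learning algorithms the regret of the chain is at most the sum of the firms' individual regrets. With a standard experts algorithm and demand bounded away from zero, the chain and every firm have regret $\otil(\sqrt T)$ under i.i.d., Markov-modulated and piecewise stationary demand. The stakes of the contract grow like binomial coefficients along the chain. We prove that this is unavoidable: on a family of chains, every contract with the same guarantee obeys a lower bound that ours meets with equality.
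\end{abstract}

\section{Introduction}

In a serial supply chain, goods pass through several firms on their way to the customer, and each firm controls its own stock. Since a firm does not bear the full consequences of its shortages, independent decisions can be far from the optimum found by Clark and Scarf~\cite{CS60}. The standard remedy is a \emph{contract}, a system of payments that makes the optimal decisions attractive to each firm. The classical contracts~\cite{CZ99,Chen99,LW99} assume i.i.d.\ demand and are computed from its distribution.

Zhang, Chen, Luo and Wang~\cite{ZCLW22} began the study of coordination by online learning when this distribution is unknown. They treat two firms and i.i.d.\ demand whose density is bounded above and below. A third party estimates the coefficient of a linear contract, the firms run two prescribed algorithms, and the chain has regret $\otil(\sqrt T)$. Their analysis tracks the regret of the chain and of each firm separately, and relies on all three parties following the protocol.

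Behind that work lies a more basic question. Demand may be seasonal, correlated, or driven by forecasts that the designer cannot interpret. The designer also cannot choose the firms' algorithms. \emph{Can one contract, signed before anything is known about the law of demand, ensure that firms with low individual regret form a chain with low regret?} We answer this question positively for all bounded demand processes and all chain lengths, and we show what such a contract must cost in the size of its payments.

\subsection{Techniques and Results}

\textbf{Techniques.} The main obstacle is that a firm's decision matters only when stock is available to it. A retailer may choose badly in situations that never occur, and they may never occur because the supplier is avoiding his bad choices. Neither firm then has any regret.

Our contract routes \emph{virtual copies} of the goods through the chain according to the announced levels, and charges for their cost. Fresh copies are opened in every round, so all relevant decisions are tested. The number of copies follows Pascal's rule: a firm faces at least as many as its upstream neighbor could possibly have sent. The neighbor collects the cost of these copies and is thereby insured against all downstream mistakes, although the contract cannot tell which decisions are mistakes. For the lower bound we reverse the argument. By varying the time at which information arrives, we show that the stakes of any contract with this guarantee must move through the chain as the copies do.

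\textbf{Our results.}
\begin{itemize}[leftmargin=*]
\item Under our contract, in every demand environment, each agent can guarantee its share of the first-best cost against arbitrary behavior of the others (Theorem~\ref{thm:main}). It follows that $\Reg_T\le\sum_j\Reg_{T,j}$ for all algorithms, that all Nash equilibria are first-best, and that the optimal profile is collusion-proof (Corollary~\ref{cor:main}).
\item Agents who run an experts algorithm on their own losses reach regret $\order(\sqrt{T\log J})$, individually and jointly, if each has a class of at most $J$ policies containing a nearly optimal one (Theorem~\ref{thm:learn}). For demand with $K$ observed Markov states and $S$ change points, this gives $\order(\sqrt{K(S+1)T\log T})$ (Corollary~\ref{cor:markov}).
\item With $N$ stages and lead times $L$, there is a chain on which every contract with the guarantee must stake at least $\binom{L+N-2}{N-1}$ on a single decision that moves no goods. Our contract stakes exactly this amount (Theorem~\ref{thm:lower}).
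\end{itemize}

Table~\ref{tab:summary} compares our results with those of~\cite{ZCLW22}. Two differences in the model should be noted. Here all agents see past demands, from which the payments are computed, whereas in~\cite{ZCLW22} only the retailer and the contract maker do. Also, an agent here may withdraw an unfilled request by lowering its level.

\begin{table}[t]
\centering
\caption{Comparison with~\cite{ZCLW22}. Individual regret is measured under each paper's own contract. Our rates use Assumption~\ref{as:positive} and hold for fixed $N$, $K$ and $S$.}
\label{tab:summary}
\vspace{2mm}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Zhang et al.~\cite{ZCLW22} & This work\\ \hline
Chain & two stages & any length, any lead times\\ \hline
Demand covered by the contract & i.i.d.\ with regular density & any bounded process\\ \hline
Contract & learned by a third party & fixed in advance\\ \hline
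Agents' algorithms & prescribed & arbitrary: $\Reg_T\le\sum_j\Reg_{T,j}$\\ \hline
Regret of the chain & $\otil(\sqrt T)$ & $\otil(\sqrt T)$, also for Markov demand\\ \hline
Individual regret & $\otil(T^{3/4})$ and $\order(\log^3T)$ & $\otil(\sqrt T)$ for all, against all policies\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}

Coordinating contracts for serial chains with stationary demand appear in~\cite{CZ99,Chen99,LW99,Porteus00,WZ05,SSZ09}. The closest to ours is the scheme of \emph{responsibility tokens} of Porteus~\cite{Porteus00}; see also Watson and Zheng~\cite{WZ05}. It charges a firm as if its orders were always filled, and its administrator need not know the optimal policy. The idea of charging for a counterfactual system comes from there. Section~\ref{sec:contract} shows that this particular counterfactual does not suffice for correlated demand. We know of no earlier contract on inventory levels that coordinates a serial chain for all demand processes.

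Guaranteed payoffs that add up to the optimum were studied in mechanism design by Cs\'oka~\cite{Csoka06,Csoka21}, Safronov~\cite{Safronov18}, and Cs\'oka, Liu, Rodivilov and Teytelboym~\cite{CLRT}. The step from such guarantees to efficiency and collusion-proofness is theirs. Their mechanisms collect reports and price externalities using a known model or one supplied by the agents. Our payments use only inventory levels and realized demands.

On the learning side, Yang and Huh~\cite{YH24} treat a centralized multi-echelon problem, and~\cite{CCOSW22,ZZH22} treat pricing games between a supplier and a retailer. Our analysis uses the single-unit decomposition of Axs\"ater~\cite{Axsater90} and Muharremoglu and Tsitsiklis~\cite{MT08}. Restarts and the performance difference identity are familiar from Kakade and Langford~\cite{KL02}, and bounding global regret by local counterfactual regrets from Zinkevich et al.~\cite{ZJBP07}. The experts algorithm is that of Geulen, V\"ocking and Winkler~\cite{GVW10}, which is a standard tool for losses with memory~\cite{AHM15}.

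\section{Preliminary}\label{sec:prelim}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The notation $\order(\cdot)$ hides constants depending on the chain and on the demand bounds, and $\otil(\cdot)$ also hides logarithms.

Agent $j\in[N]$ runs stage $j$. Stage $1$ serves the customers, and stage $N+1$ is an outside source with unlimited stock. A shipment to stage $j$ takes $L_j\in\{0,1,2,\dots\}$ rounds, and $\Lambda=\sum_jL_j$. Stock on hand at stage $j$ costs $h_j\ge0$ per unit and round, with $h_{N+1}=0$. Unmet demand is backlogged at cost $p>0$ per unit and round.

An \emph{environment} is a joint law of $(\xi_1,d_1,\dots,\xi_T,d_T)$. Here $d_t$ is the demand and $\xi_t$ is a signal, such as a forecast, with values in a Polish space. The agents see the signals, but the contract does not. Our main theorem uses only the first of the following assumptions. The second, also made in~\cite{ZCLW22}, is used for the rates in Section~\ref{sec:learn}.

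\begin{assumption}\label{as:bounded}
$0\le d_t\le D$ for all $t$.
\end{assumption}
\begin{assumption}\label{as:positive}
$d_t\ge d>0$ for all $t$.
\end{assumption}

Let $Q_t=d_1+\dots+d_t$, with $Q_t=0$ for $t\le0$, and put
\[
M=(\Lambda+1)D,\qquad W_t=[Q_{t-1},\,Q_{t-1}+M).
\]
Let $\F_t$ be generated by $\xi_1,\dots,\xi_t$, by $d_1,\dots,d_{t-1}$, and by the agents' random seeds, which are independent of the signals and demands. We write $\E_t=\E[\,\cdot\mid\F_t]$.

\paragraph{Online Inventory Control.} Let $X_{t,j}$ be the total quantity sent to stage $j$ by round $t$. The chain starts empty, so $X_{t,j}=0$ for $t\le0$. In round $t\in[T]$:
\begin{itemize}
\item the agents see $\xi_t$, and each Agent $j$ announces a desired echelon level $z_{t,j}\in[0,M]$;
\item for $j=N,\dots,1$, the request of Agent $j$ is filled as far as stock permits,
\[
X_{t,j}=\max\bigl\{X_{t-1,j},\ \min\{Q_{t-1}+z_{t,j},\ X_{t-L_{j+1},j+1}\}\bigr\},
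\]
where the last entry is $+\infty$ for $j=N$;
\item demand $d_t$ is revealed, and the stages incur the costs
\[
c_{t,1}=h_1(X_{t-L_1,1}-Q_t)^++p(X_{t-L_1,1}-Q_t)^-,\qquad
c_{t,j}=h_j(X_{t-L_j,j}-X_{t,j-1})\quad(j\ge2).
\]
\end{itemize}
The chain of~\cite{ZCLW22} has $N=2$, $L_1=0$ and $L_2=1$. Its base-stock policy $(s_1,s_2)$ corresponds to the constant levels $(s_1,s_1+s_2)$.

The total cost is $C=\sum_{t,j}c_{t,j}$. Our benchmark $\OPT$ is the least value of $\E[C]$ for a planner who knows the environment and may choose any adapted nondecreasing $X$ with $X_{t,j}\le X_{t-L_{j+1},j+1}$.

A \emph{play} is an adapted process $z=(z_1,\dots,z_N)$ of announcements. Every strategy profile induces a play, including profiles in which agents randomize and react to earlier announcements. A \emph{contract} assigns net losses $\ell_1,\dots,\ell_N$ as functions of the announcements and demands, subject to the budget balance $\sum_j\ell_j=C$. We define
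\[
\Reg_T=\E[C(z)]-\OPT,\qquad
\Reg_{T,j}(\pi)=\E\bigl[\ell_j(z)-\ell_j(\pi,z_{-j})\bigr],\qquad
\Reg_{T,j}=\sup_\pi\Reg_{T,j}(\pi),
\]
where $\pi$ ranges over all adapted $[0,M]$-valued processes.

\section{Main Results}

\subsection{Centralized Setting}\label{sec:central}

We first describe the benchmark. The material of this subsection is classical in substance~\cite{CS60,CS01,MT08}. Appendix~\ref{app:central} proves it in the generality we need.

Label the goods by real numbers $u\ge0$. Unit $u$ has been sent to stage $j$ by round $t$ if $u<X_{t,j}$, and its customer has arrived if $u<Q_t$. Say that Agent $j$ \emph{requests} $u$ in round $t$ if $u<Q_{t-1}+z_{t,j}$. A unit at stage $j+1$ is shipped in the first round in which Agent $j$ requests it.

Let $v_j(u,t)$ be the cost of a unit $u$ that appears at stage $j+1$ in round $t$ and then follows this rule. Formally,
\[
v_0(u,t)=\sum_{s=1}^T\bigl(p\,\I\{s<t,\ u<Q_s\}+h_1\I\{s\ge t,\ u\ge Q_s\}\bigr),
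\]
$v_j(u,t)=v_0(u,t)$ for $t>T$, and for $j\ge1$ and $t\le T$,
\[
v_j(u,t)=\begin{cases}
v_{j-1}(u,t+L_j)&\text{if Agent $j$ requests $u$ in round $t$},\\
h_{j+1}+v_j(u,t+1)&\text{otherwise.}
\end{cases}
\]
Then $C=\int_0^\infty v_N(u,1)\,du$. Define the optimal values by $V_j(u,t)=v_0(u,t)$ if $j=0$ or $t>T$, and otherwise put
\begin{align}
V_j(u,t)&=\min\bigl\{\E_tV_{j-1}(u,t+L_j),\ h_{j+1}+\E_tV_j(u,t+1)\bigr\},\label{eq:bellman}\\
A_j(u,t)&=\E_tV_{j-1}(u,t+L_j)-h_{j+1}-\E_tV_j(u,t+1).\notag
\end{align}
The \emph{index} $A_j$ is the cost of shipping minus the cost of waiting. Neither $V_j$ nor $A_j$ depends on the play or on the seeds.

\begin{lemma}\label{lem:index}
For $j\in[N]$ and $t\in[T]$: (i) $A_j(u,t)$ is nondecreasing and right-continuous in $u$; (ii) $A_j(u,t)\le-h_{j+1}$ if $u<Q_{t-1}$; (iii) $A_N(u,t)\ge0$ if $u\ge Q_{t-1}+M$.
\end{lemma}

The \emph{mistake} $m_j(u,t)$ of Agent $j$ is $A_j(u,t)^+$ if it requests $u$ in round $t$, and $A_j(u,t)^-$ otherwise. Call $z_j$ a \emph{Clark--Scarf policy} if $m_j(u,t)=0$ for all $t$ and all $u\in W_t$. By Lemma~\ref{lem:index}(i), one such policy is
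\begin{equation}\label{eq:zstar}
z^*_{t,j}=\min\Bigl(\{x\in[0,M):A_j(Q_{t-1}+x,t)\ge0\}\cup\{M\}\Bigr).
\end{equation}
Let $\mu_j(u,t)\ge0$ be the sum of the mistakes along the route that defines $v_j(u,t)$. It is zero if $j=0$ or $t>T$.

\begin{lemma}\label{lem:pd}
For every play, $j\in[N]$ and $t\in[T]$, we have $\E_t[v_j(u,t)]=V_j(u,t)+\E_t[\mu_j(u,t)]$. Moreover, $\OPT=\E\int_0^\infty V_N(u,1)\,du$, and every profile of Clark--Scarf policies attains $\OPT$.
\end{lemma}

\subsection{Decentralized Setting with Contracts}\label{sec:contract}

We ask for the following guarantee, simultaneously in all environments.

\begin{definition}\label{def:safe}
A contract is \emph{safe} if, for every environment satisfying Assumption~\ref{as:bounded}, every profile $z^*$ of Clark--Scarf policies, every agent $j$ and every adapted $z_{-j}$,
\[
\E[\ell_j(z_j^*,z_{-j})]\le\E[\ell_j(z^*)].
\]
\end{definition}

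A natural attempt, in the spirit of~\cite{Porteus00}, is to charge the retailer as if the supplier had ample stock from the start, and to let the supplier pay the rest. This fails for correlated demand. Take $N=2$, $L_1=0$, $L_2=1$, $(h_1,h_2,p)=(2,1,10)$ and $T=3$, and let the demands be $(1,0,0)$ or $(0,0,1)$ with equal probability. With ample stock the retailer takes a unit in round $1$, so it costs him nothing to keep requesting it in round $2$. The real unit reaches the supplier in round $2$ at the earliest, and should stay there if the customer has not yet come. Against this retailer, the supplier's best response yields cost $(p+h_1)/2=6$, while $\OPT=(p+h_2)/2=5.5$. Both agents have zero regret.

So the retailer must be tested again in round $2$, and in a longer chain the tests must themselves be tested. Define the integer weights
\begin{equation}\label{eq:weights}
w_N(u,t)=\I\{t=1\},\qquad
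w_{j-1}(u,t)=\I\{u\in W_t\}\sum_{s=1}^{t-L_j}w_j(u,s)\quad(j=N,\dots,2).
\end{equation}
They depend only on the demands before round $t$. Our contract is
\begin{equation}\label{eq:contract}
\ell_j=\Psi_j-\Psi_{j-1},\qquad\text{where}\quad
\Psi_j=\int_0^\infty\sum_{t=1}^Tw_j(u,t)\,v_j(u,t)\,du\quad\text{and}\quad\Psi_0=0.
\end{equation}
It is budget-balanced because $\Psi_N=C$. The \emph{account} $\Psi_j$ depends on the play only through $z_1,\dots,z_j$.

Algorithm~\ref{alg:contract} settles the contract round by round between neighbors. A copy opened in round $t$ has $u\ge Q_{t-1}$, so it has no earlier costs. Hence $\Psi_j=\sum_t\psi_{t,j}$, where we set $\psi_{t,N}=\sum_ic_{t,i}$. All integrands are piecewise constant in $u$, so the payments are finite sums.

\begin{algorithm}[t]
\caption{The contract}\label{alg:contract}
\textbf{Input:} cost rates, lead times, and the demand bound $D$.

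In each round $t$, for each $j<N$:
\begin{enumerate}[nosep]
\item For every $u\in W_t$, open $w_j(u,t)$ virtual copies of unit $u$ at stage $j+1$, in account $j$.
\item Move every copy in account $j$ as a real unit would move under the announced levels.
\item After $d_t$ is revealed, let $\psi_{t,j}$ be the holding and backorder cost of these copies in round $t$.
\item Agent $j+1$ pays Agent $j$ the signed amount $\sum_{i\le j}c_{t,i}-\psi_{t,j}$.
\end{enumerate}
\end{algorithm}

Let $\delta_j(u,t)$ be the part of $\mu_j(u,t)$ that consists of the mistakes of Agent $j$, and put
\[
\Delta_j(z_j)=\E\int_0^\infty\sum_{t=1}^Tw_j(u,t)\,\delta_j(u,t)\,du\ \ge0.
\]
This quantity depends on no other agent's announcements. Our main theorem says that an agent pays for its own mistakes and never for those of others. The proofs for this subsection are in Appendix~\ref{app:contract}.

\begin{theorem}\label{thm:main}
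Under the contract~\eqref{eq:contract}, for every environment satisfying Assumption~\ref{as:bounded}, there are numbers $\ell_1^*,\dots,\ell_N^*$ with $\sum_j\ell_j^*=\OPT$ such that, for every play $z$ and every $j$,
\[
\E[\ell_j(z)]\le\ell_j^*+\Delta_j(z_j).
\]
Equality holds if Agents $1,\dots,j-1$ use Clark--Scarf policies, and $\Delta_j(z_j)=0$ if Agent $j$ does. In particular, the contract is safe.
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $z^*$ be given by~\eqref{eq:zstar}.
\begin{enumerate}[label=(\roman*)]
\item Whatever algorithms the agents use,
\[
\Reg_T\le\sum_{j=1}^N\Reg_{T,j}(z_j^*)\le\sum_{j=1}^N\Reg_{T,j},
\qquad\text{and}\qquad
\Reg_{T,j}\le\sum_{i\le j}\Reg_{T,i}(z_i^*).
\]
\item Every $\varepsilon$-Nash equilibrium of the $T$-round game has $\Reg_T\le N\varepsilon$. Every exact equilibrium is first-best and gives Agent $j$ the expected loss $\ell_j^*$.
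\item The profile $z^*$ is an equilibrium, and no coalition can lower its total expected loss by deviating from it.
\end{enumerate}
\end{corollary}

By part (i), it is enough for each agent to compete with one policy. If all of them do, then each also competes with all policies, and so does the chain.

\subsection{Learning under the Contract}\label{sec:learn}

An agent can now treat its situation as an ordinary experts problem. Let $\Pi_j$ be a finite class of policies, where a policy $\pi$ maps the signals and past demands to a level $\pi(t)\in[0,M]$. Under Assumption~\ref{as:positive}, the loss $\psi_{t,j}$ is bounded and has bounded memory (Lemma~\ref{lem:local}). An algorithm that rarely changes its policy therefore has low regret, even though the loss is not convex. Algorithm~\ref{alg:learn} is such an algorithm.

\begin{algorithm}[t]
\caption{Learning algorithm for Agent $j$ (the shrinking dartboard of~\cite{GVW10})}\label{alg:learn}
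\textbf{Input:} class $\Pi_j$ with $|\Pi_j|\le J$, loss bound $G$ from Lemma~\ref{lem:local}, and $\eta=\min\{1/2,\sqrt{(\log J)/T}\}$.

\textbf{Initialize:} $q_1\equiv1$, and $\pi_1$ uniform in $\Pi_j$. In each round $t$:
\begin{enumerate}[nosep]
\item Announce $z_{t,j}=\pi_t(t)$. Observe $d_t$ and the downstream announcements.
\item For $\pi\in\Pi_j$, set $f_t(\pi)=\psi_{t,j}(z_1,\dots,z_{j-1},\pi)$ and $q_{t+1}(\pi)=q_t(\pi)(1-\eta)^{f_t(\pi)/G}$.
\item Keep $\pi_{t+1}=\pi_t$ with probability $q_{t+1}(\pi_t)/q_t(\pi_t)$. Otherwise draw $\pi_{t+1}$ proportionally to $q_{t+1}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let Assumptions~\ref{as:bounded} and~\ref{as:positive} hold, and let $J\ge2$. Suppose that each $\Pi_j$ has at most $J$ policies, one of which satisfies $\E\sum_t|\pi(t)-z^*_{t,j}|\le\varepsilon$. Put $R=\sqrt{T\log J}+\varepsilon$.
\begin{enumerate}[label=(\roman*)]
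\item If all agents run Algorithm~\ref{alg:learn} with independent seeds, then $\Reg_T=\order(R)$ and $\Reg_{T,j}=\order(R)$ for every $j$. These algorithms form an $\order(R)$-Nash equilibrium.
\item If Agent $j$ privately simulates the play in (i) and announces its simulated level, then $\E[\ell_j]\le\ell_j^*+\order(R)$ against arbitrary adaptive behavior of the others.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:markov}
Let Assumptions~\ref{as:bounded} and~\ref{as:positive} hold. Suppose that $\xi_t\in[K]$ and that, given $\F_t$, the pair $(d_t,\xi_{t+1})$ has an unknown law $P_t(\cdot\mid\xi_t)$, where the sequence of kernels $P_t$ changes at most $S\le T$ times. Then Theorem~\ref{thm:learn} applies with classes that do not depend on the kernels, and with $R=\order(\sqrt{K(S+1)T\log T})$.
\end{corollary}

The proofs are in Appendix~\ref{app:learn}. The case $K=1$, $S=0$ covers every i.i.d.\ demand on $[d,D]$, with or without a density. In that generality, regret of order $\sqrt T$ is unavoidable already for a newsvendor~\cite{BM13}.

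\subsection{A Matching Lower Bound on the Stakes}\label{sec:lower}

The weights~\eqref{eq:weights} are iterated sums, and they put a factor $\lceil M/d\rceil^{N-1}$ into the constants of Theorem~\ref{thm:learn}. One might hope for a safe contract whose payments are polynomial in the size of the problem. There is none. The next theorem, proved in Appendix~\ref{app:lower}, allows arbitrary payments among all the agents, computed from the entire history.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $L\ge1$. Consider the chain with $L_j=L$, $h_j=N+1-j$, $p=D=1$ and $T=(N+1)L$. There are two sequences of announcements with the following properties. They differ only in one announcement of Agent $1$, which is $0$ in one and $1$ in the other. When all demands are zero, they produce the same shipments, and yet under every safe contract the two values of $\ell_1$ differ by at least
\[
\binom{L+N-2}{N-1}.
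\]
Under the contract~\eqref{eq:contract} they differ by exactly this amount.
\end{theorem}

For $L=N$ the bound is at least $2^{N-1}$, while the horizon and all physical costs are polynomial in $N$.

\section{Conclusion and Future Directions}

A serial supply chain can be coordinated without any model of demand. One fixed contract makes all equilibria first-best and turns individual regret bounds into a regret bound for the chain. The price of safety in every environment is a binomial growth of the stakes. Our lower bound uses demands that may be zero, and it leaves open how far the stakes can be reduced for restricted environments or weaker guarantees. We have assumed risk-neutral agents and known cost rates. Fixed side payments can shift the shares $\ell_j^*$, but we have not studied which shares the firms would accept. Finally, the virtual copies need uncensored demand, so the lost-sales question raised in~\cite{ZCLW22} is not settled here.

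\begin{thebibliography}{99}\small
\bibitem{AHM15} O.~Anava, E.~Hazan, and S.~Mannor. Online learning for adversaries with memory: price of past mistakes. \emph{NeurIPS}, 2015.
\bibitem{Axsater90} S.~Axs\"ater. Simple solution procedures for a class of two-echelon inventory problems. \emph{Operations Research}, 38(1), 1990.
\bibitem{BM13} O.~Besbes and A.~Muharremoglu. On implications of demand censoring in the newsvendor problem. \emph{Management Science}, 59(6), 2013.
\bibitem{CZ99} G.~Cachon and P.~Zipkin. Competitive and cooperative inventory policies in a two-stage supply chain. \emph{Management Science}, 45(7), 1999.
\bibitem{CCOSW22} N.~Cesa-Bianchi, T.~Cesari, T.~Osogami, M.~Scarsini, and S.~Wasserkrug. Online learning in supply-chain games. arXiv:2207.04054, 2022.
\bibitem{Chen99} F.~Chen. Decentralized supply chains subject to information delays. \emph{Management Science}, 45(8), 1999.
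\bibitem{CS01} F.~Chen and J.-S.~Song. Optimal policies for multiechelon inventory problems with Markov-modulated demand. \emph{Operations Research}, 49(2), 2001.
\bibitem{CS60} A.~Clark and H.~Scarf. Optimal policies for a multi-echelon inventory problem. \emph{Management Science}, 6(4), 1960.
\bibitem{Csoka06} E.~Cs\'oka. Efficient teamwork. arXiv:cs/0602009, 2006.
\bibitem{Csoka21} E.~Cs\'oka. A robust efficient dynamic mechanism. arXiv:2110.15219, 2021.
\bibitem{CLRT} E.~Cs\'oka, H.~Liu, A.~Rodivilov, and A.~Teytelboym. A collusion-proof dynamic mechanism. Working paper.
\bibitem{GVW10} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem{KL02} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{LW99} H.~Lee and S.~Whang. Decentralized multi-echelon supply chains: incentives and information. \emph{Management Science}, 45(5), 1999.
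\bibitem{MT08} A.~Muharremoglu and J.~Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. \emph{Operations Research}, 56(5), 2008.
\bibitem{Porteus00} E.~Porteus. Responsibility tokens in supply chain management. \emph{Manufacturing \& Service Operations Management}, 2(2), 2000.
\bibitem{Safronov18} M.~Safronov. Coalition-proof full efficient implementation. \emph{Journal of Economic Theory}, 177, 2018.
\bibitem{SSZ09} K.~Shang, J.-S.~Song, and P.~Zipkin. Coordination mechanisms in decentralized serial inventory systems with batch ordering. \emph{Management Science}, 55(4), 2009.
\bibitem{WZ05} N.~Watson and Y.-S.~Zheng. Decentralized serial supply chains subject to order delays and information distortion: exploiting real-time sales data. \emph{Manufacturing \& Service Operations Management}, 7(2), 2005.
\bibitem{YH24} C.~Yang and W.~T.~Huh. A nonparametric learning algorithm for a stochastic multi-echelon inventory problem. \emph{Production and Operations Management}, 2024.
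\bibitem{ZCLW22} M.~Zhang, S.~Chen, H.~Luo, and Y.~Wang. No-regret learning in two-echelon supply chain with unknown demand distribution. arXiv:2210.12663, 2022.
\bibitem{ZZH22} X.~Zhao, R.~Zhu, and W.~Haskell. Learning to price supply chain contracts against a learning retailer. arXiv:2211.04586, 2022.
\bibitem{ZJBP07} M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.
\end{thebibliography}

\appendix

\section{Omitted proofs in Section~\ref{sec:central}}\label{app:central}

Conditional expectations are taken with respect to regular conditional laws. All inductions on $(j,t)$ run upward in $j$ and, for fixed $j$, downward in $t$.

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Set $A_j(u,t)=B_j(u,t)=0$ for $t>T$. For $t\le T$ set
\[
B_0(u,t)=h_1-(h_1+p)\I\{u<Q_t\},\qquad B_j(u,t)=h_{j+1}-A_j(u,t)^-\quad(j\ge1).
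\]
Then $V_0(u,t)-V_0(u,t+1)=B_0(u,t)$, and~\eqref{eq:bellman} can be written in two ways:
\[
V_j(u,t)=B_j(u,t)+\E_tV_j(u,t+1)=\E_tV_{j-1}(u,t+L_j)-A_j(u,t)^+.
\]
In the definition of $A_j(u,t)$, apply the second form to $V_j(u,t+1)$ and the first to $V_{j-1}(u,t+L_j)$. Since all values coincide after round $T$, we get for every $t\le T$
\begin{equation}\label{eq:rec}
A_j(u,t)=\E_t\bigl[B_{j-1}(u,t+L_j)+A_j(u,t+1)^+\bigr]-h_{j+1}.
\end{equation}

(i) The function $B_0$ is bounded, nondecreasing and right-continuous in $u$. These properties are preserved by $x\mapsto x^+$, by $x\mapsto-x^-$, by sums and by conditional expectations. The claim follows from~\eqref{eq:rec} by induction.

(ii) The event $\{u<Q_{t-1}\}$ belongs to $\F_t$ and implies $u<Q_{s-1}$ for all $s\ge t$. On it, the induction hypothesis, or the formula for $B_0$, gives $B_{j-1}(u,t+L_j)\le0$ and $A_j(u,t+1)^+=0$. Now apply~\eqref{eq:rec}.

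(iii) Work on the event $\{u\ge Q_{t-1}+M\}\in\F_t$, and let $t_j=t+\sum_{i>j}L_i$. We show that $B_j(u,t_j)\ge0$ for all $j$. This is trivial if $t_j>T$. If $t_0\le T$, then $Q_{t_0}\le Q_{t-1}+M\le u$, so $B_0(u,t_0)=h_1$. If $t_j\le T$ and $B_{j-1}(u,t_{j-1})\ge0$, then~\eqref{eq:rec} gives $A_j(u,t_j)\ge-h_{j+1}$, so $B_j(u,t_j)\ge0$. The last step gives $A_N(u,t)\ge-h_{N+1}=0$.
\end{proof}

Every level in $[0,M]$ requests all $u<Q_{t-1}$ and no $u\ge Q_{t-1}+M$. So parts (ii) and (iii) show that, in every play,
\begin{equation}\label{eq:outside}
m_j(u,t)=0\ \text{ if }u<Q_{t-1},\qquad m_N(u,t)=0\ \text{ if }u\ge Q_{t-1}+M.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
We prove the identity for any adapted rule for requesting units, whether or not it comes from levels. Let $I$ be the indicator that Agent $j$ requests $u$ in round $t$, and let $g_j=v_j-\mu_j$. Then
\[
g_j(u,t)=I\,g_{j-1}(u,t+L_j)+(1-I)\bigl(h_{j+1}+g_j(u,t+1)\bigr)-m_j(u,t).
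\]
We have $g_j=V_j$ if $j=0$ or $t>T$. By induction and the tower property,
\[
\E_tg_j(u,t)=I\bigl(\E_tV_{j-1}(u,t+L_j)-A_j(u,t)^+\bigr)+(1-I)\bigl(h_{j+1}+\E_tV_j(u,t+1)-A_j(u,t)^-\bigr).
\]
Both brackets equal $V_j(u,t)$, which proves the identity.

A planner corresponds to the rule that requests $u$ when $u<X_{t,j}$. Since $\mu_N\ge0$, every planner has $\E[C]\ge\E\int V_N(u,1)\,du$. Now take a profile of Clark--Scarf policies. Agent $N$ makes no mistakes, by~\eqref{eq:outside}. A unit that leaves the source in round $t$ satisfies $u<Q_{s-1}+M$ for all $s\ge t$. So at each later decision either $u\in W_s$ or $u<Q_{s-1}$, and no mistake occurs. Hence $\mu_N(u,1)=0$ and the bound is attained.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:contract}}\label{app:contract}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\Psi_0^*=\cE_0=0$ and, for $j\in[N]$,
\[
\Psi_j^*=\E\int_0^\infty\sum_tw_j(u,t)V_j(u,t)\,du,\qquad
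\cE_j(z)=\E\int_0^\infty\sum_tw_j(u,t)\mu_j(u,t)\,du,\qquad
\ell_j^*=\Psi_j^*-\Psi_{j-1}^*.
\]
The integrands are bounded and vanish for $u\ge TD+M$. The numbers $\Psi_j^*$ do not depend on the play, and $\sum_j\ell_j^*=\Psi_N^*=\OPT$. Since $w_j(u,t)$ is $\F_t$-measurable, Lemma~\ref{lem:pd} gives
\begin{equation}\label{eq:excess}
\E[\Psi_j(z)]=\Psi_j^*+\cE_j(z),\qquad\text{hence}\qquad
\E[\ell_j(z)]-\ell_j^*=\cE_j(z)-\cE_{j-1}(z).
\end{equation}

We claim that for $j\ge2$, on every sample path and for every $u$,
\begin{equation}\label{eq:key}
0\le\sum_tw_j(u,t)\bigl(\mu_j(u,t)-\delta_j(u,t)\bigr)\le\sum_rw_{j-1}(u,r)\,\mu_{j-1}(u,r).
\end{equation}
Follow the unit $u$ from stage $j+1$ in round $t$. If it does not reach stage $j$ by round $T$, then $\mu_j(u,t)=\delta_j(u,t)$. Otherwise it is requested in some round $\sigma\ge t$ and arrives in round $r=\sigma+L_j$, and
\[
\mu_j(u,t)-\delta_j(u,t)=\mu_{j-1}(u,r).
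\]
As it was requested, $u<Q_{\sigma-1}+M\le Q_{r-1}+M$. If $u<Q_{r-1}$, then $\mu_{j-1}(u,r)=0$ by~\eqref{eq:outside}. Thus a nonzero term with arrival round $r$ has $u\in W_r$ and $t\le r-L_j$. By~\eqref{eq:weights}, the total weight of such terms is at most $w_{j-1}(u,r)$. This proves~\eqref{eq:key}.

Integrating~\eqref{eq:key}, and using $\mu_1=\delta_1$ for $j=1$, we obtain for all $j\in[N]$
\begin{equation}\label{eq:sandwich}
\Delta_j(z_j)\le\cE_j(z)\le\Delta_j(z_j)+\cE_{j-1}(z).
\end{equation}
With~\eqref{eq:excess}, this gives $\E[\ell_j(z)]\le\ell_j^*+\Delta_j(z_j)$, with equality when $\cE_{j-1}(z)=0$.

Let $z_j$ be a Clark--Scarf policy. If $j<N$ and $w_j(u,t)>0$, then $u<Q_{s-1}+M$ for all $s\ge t$, so $\delta_j(u,t)=0$ by the definition of such a policy and~\eqref{eq:outside}. For $j=N$, all mistakes vanish by the same two facts. Thus $\Delta_j(z_j)=0$. If Agents $1,\dots,j-1$ all use such policies, then~\eqref{eq:sandwich} gives $\cE_{j-1}(z)=0$ by induction. In particular $\E[\ell_j(z_j^*,z_{-j})]\le\ell_j^*=\E[\ell_j(z^*)]$, so the contract is safe.\qed

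\subsection{Proof of Corollary~\ref{cor:main}}

(i) By Theorem~\ref{thm:main}, $\Reg_{T,i}(z_i^*)\ge\E[\ell_i(z)]-\ell_i^*$. Summing and using~\eqref{eq:excess} gives $\cE_j(z)\le\sum_{i\le j}\Reg_{T,i}(z_i^*)$. Since $\Psi_{j-1}$ does not depend on $z_j$, we also have, for every $\pi$,
\begin{equation}\label{eq:regE}
\Reg_T=\cE_N(z),\qquad \Reg_{T,j}(\pi)=\cE_j(z)-\cE_j(\pi,z_{-j})\le\cE_j(z).
\end{equation}
Both claims follow.

(ii) The policy $z_j^*$ uses only signals and demands, so it is an available deviation. However the others react to it, the resulting play is adapted, and Agent $j$ has expected loss at most $\ell_j^*$. In an $\varepsilon$-equilibrium we therefore have $\E[\ell_j]\le\ell_j^*+\varepsilon$ for all $j$. Summing gives $\Reg_T\le N\varepsilon$. For $\varepsilon=0$, all these inequalities are tight because $\E[C]\ge\OPT$.

(iii) Suppose that the agents outside a set $Y$ follow $z^*$. Then
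\[
\sum_{j\in Y}\E[\ell_j]=\E[C]-\sum_{j\notin Y}\E[\ell_j]\ge\OPT-\sum_{j\notin Y}\ell_j^*=\sum_{j\in Y}\ell_j^*,
\]
which is what $Y$ pays under $z^*$.\qed

\section{Omitted proofs in Section~\ref{sec:learn}}\label{app:learn}

Put $H=\lceil M/d\rceil$, $\tau=H+\Lambda$, $\bar c=p+\max_jh_j$ and $G=2MH^{N-1}\bar c$. Under Assumption~\ref{as:positive},
\begin{equation}\label{eq:exit}
u<Q_{t-1}+M\quad\Longrightarrow\quad u<Q_{s-1}\ \text{ in every round }s\ge t+H.
\end{equation}
So each $u$ lies in at most $H$ of the sets $W_t$, and~\eqref{eq:weights} gives $\sum_tw_j(u,t)\le H^{N-j}$.

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{as:bounded} and~\ref{as:positive} hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $0\le\psi_{t,j}\le G$, and $\psi_{t,j}$ does not depend on the announcements in rounds $s\le t-\tau$.
\item $\Delta_j(\pi)\le\tau\bar cH^{N-1}\,\E\sum_t|\pi(t)-z^*_{t,j}|$ for every policy $\pi$.
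\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u\ge Q_{t-1}+M$. Then no copy of $u$ is open in round $t$, the real unit is at the source, and its customer has not arrived. Next let $u<Q_{t-\Lambda-1}$. Then all copies of $u$ were opened before round $t-\Lambda$, and every agent requests $u$ from that round on. So these copies and the real unit have reached their customer by round $t$.

Hence only $u\in[Q_{t-\Lambda-1},Q_{t-1}+M)$ contribute to $\psi_{t,j}$. This interval has length at most $2M$, and each $u$ contributes at most $H^{N-1}\bar c$. By~\eqref{eq:exit}, no level in a round $s\le t-\tau$ requests a unit of this interval.

(ii) Let $u\in W_t$. By Lemma~\ref{lem:pd}, $A_j(u,t)$ is the expected difference between the costs of two routes: ship or wait in round $t$, and follow $z^*$ at all later decisions. By~\eqref{eq:exit}, both routes incur costs only in rounds $t,\dots,t+\tau-1$. Thus $|A_j(u,t)|\le\tau\bar c$.

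As in the proof of Theorem~\ref{thm:main}, only mistakes $m_j(u,t)$ with $u\in W_t$ contribute to $\Delta_j(\pi)$. Each is counted with total weight at most $H^{N-1}$, and it vanishes unless $u-Q_{t-1}$ lies between $\pi(t)$ and $z^*_{t,j}$.
\end{proof}

We use the following known guarantee.

\begin{lemma}[Geulen, V\"ocking and Winkler~\cite{GVW10}]\label{lem:sd}
Let $f_1,\dots,f_T:\Pi_j\to[0,G]$ be fixed in advance and let $0<\eta\le1/2$. The sampling rule of Algorithm~\ref{alg:learn} changes its policy at most $\eta T$ times in expectation, and
\[
\E\sum_tf_t(\pi_t)\le\min_{\pi\in\Pi_j}\sum_tf_t(\pi)+G\Bigl(\eta T+\frac{\log|\Pi_j|}{\eta}\Bigr).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:learn}}

(i) The functions $f_t$ of Agent $j$ are determined by the signals, the demands and the seeds of Agents $1,\dots,j-1$. We condition on these and apply Lemma~\ref{lem:sd}. By Lemma~\ref{lem:local}(i), $\psi_{t,j}(z)=f_t(\pi_t)$ unless the policy changed within the last $\tau$ rounds. Hence, for every $\pi\in\Pi_j$,
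\[
\Reg_{T,j}(\pi)\le G\min\Bigl\{T,\ (1+\tau)\eta T+\frac{\log J}{\eta}\Bigr\}=\order(\sqrt{T\log J}).
\]
Let $\pi$ be the policy that approximates $z_j^*$. Theorem~\ref{thm:main} and Lemma~\ref{lem:local}(ii) give
\[
\E[\ell_j(z)]-\ell_j^*\le\Reg_{T,j}(\pi)+\Delta_j(\pi)=\order(R).
\]
By~\eqref{eq:excess}, $\cE_j(z)=\order(R)$ for all $j$, and~\eqref{eq:regE} gives the regret bounds. If Agent $j$ deviates, the downstream agents do not react, and the reactions of upstream agents do not enter $\ell_j$. So a deviation gains at most $\Reg_{T,j}$.

(ii) Agent $j$ announces the process $z_j$ of a play $z$ as in (i), and this process does not depend on the real announcements of the others. By~\eqref{eq:sandwich}, $\Delta_j(z_j)\le\cE_j(z)=\order(R)$. Now apply Theorem~\ref{thm:main} to the real play.\qed

\subsection{Proof of Corollary~\ref{cor:markov}}

By induction in~\eqref{eq:rec}, $A_j(u,t)=\alpha_{j,t}(u-Q_{t-1},\xi_t)$ for a deterministic function $\alpha_{j,t}$. Let $u\in W_t$. By~\eqref{eq:exit} and Lemma~\ref{lem:index}(ii), all terms $A_i(u,s)^+$ with $s\ge t+H$ vanish. The other steps of~\eqref{eq:rec} advance time by at most $\Lambda$ in total. So unrolling~\eqref{eq:rec} involves only rounds $t,\dots,t+\tau-1$.

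Consequently, if $t+\tau\le T$, the restriction of $\alpha_{j,t}$ to $[0,M)\times[K]$ depends on $t$ only through $P_t,\dots,P_{t+\tau-1}$. By~\eqref{eq:zstar}, apart from at most $(S+1)\tau$ rounds, $z^*_{t,j}$ is a function of $\xi_t$ that stays fixed between change points.

Let $\Pi_j$ consist of the policies given by a table $[K]\to\{0,M/T,\dots,M\}$ that changes in at most $S$ prescribed rounds. We may take $J=T^S(T+1)^{K(S+1)}$ and $\varepsilon=M+(S+1)\tau M$. Since $S\le T$, the bound on $R$ follows.\qed

\section{Omitted proofs in Section~\ref{sec:lower}}\label{app:lower}

Fix a safe contract for the chain of Theorem~\ref{thm:lower}, and let $n=NL$. We use only environments in which $d_{n+1}=\theta\in\{0,1\}$ and all other demands are zero.

\subsection{Reduction to one bit per round}

For $j\in[N]$ and $k\in[L]$, write $(j,k)$ for the round $(N-j)L+k$. We say that Agent $j$ \emph{owns} these $L$ rounds, which form its \emph{block}. The blocks partition $[n]$. Induction in~\eqref{eq:rec} gives two facts.
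\begin{itemize}
\item If $t\le T<t+jL$, then $A_j(u,t)\le-h_{j+1}$ for all $u$. Indeed, $B_{j-1}(u,t+L)\le0$ and $A_j(u,t+1)^+=0$. This covers all rounds after the block.
\item If $t+jL\le T$ and surely $u\ge Q_{t+jL}$, then $A_j(u,t)\ge1$. Indeed, $B_{j-1}(u,t+L)=h_j$. This covers all $u$ before the block, and all $u\ge1$ within it.
\end{itemize}
Within the block, $A_j(u,t)$ has a common value $A_t$ for all $u\in[0,1)$, and
\[
A_{(j,k)}=1+\E_{(j,k)}\bigl[A_{(j,k+1)}^+-A_{(j-1,k)}^-\bigr].
\]
Here $A^+_{(j,k+1)}$ is dropped if $k=L$, and $A^-_{(j-1,k)}$ is replaced by $(N+1)\theta$ if $j=1$. In particular, $A_t$ is bounded uniformly over our environments, and
\begin{equation}\label{eq:sure}
A_{(j,k)}=L+1-k\ge1\ \text{ if surely }\theta=0,\qquad
A_{(j,k)}=j-N-1\le-1\ \text{ if surely }\theta=1.
\end{equation}

A string $a\in\{0,1\}^n$ encodes the following announcements: each agent announces $0$ before its block, $a_t$ in each round $t$ of its block, and $M$ afterwards. Call the bit $a_t=1$ \emph{optimal} if $A_t\le0$, and the bit $a_t=0$ optimal if $A_t\ge0$. Any adapted choice of optimal bits is a profile of Clark--Scarf policies. We say that a unit \emph{meets} round $(j,k)$ if it is at stage $j+1$ when Agent $j$ decides in that round.

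\subsection{Continuations}

A \emph{continuation after round $t$} is a finite probability tree for $(\xi_{t+1},\dots,\xi_n,\theta)$, together with optimal bits for rounds $t+1,\dots,n$. For $t=0$, this is an environment with a profile of Clark--Scarf policies.

For $t\ge1$, a continuation $\cQ$ determines the index $A_t(\cQ)$. By Lemma~\ref{lem:pd}, this is the expected cost of a unit $u\in[0,1)$ that meets round $t$ and is shipped, minus that of one that waits. The continuation also determines the expected loss $\ell_i(a_1\cdots a_t;\cQ)$ of Agent $i$ when the first $t$ bits are prescribed. Continuations can be mixed by letting $\xi_{t+1}$ reveal the component; for $t=n$ we just mix the laws of $\theta$. Both $A_t$ and $\ell_i$ are affine under mixing.

Let $\cS^0$ and $\cS^1$ be the continuations in which $\theta$ is surely $0$ and surely $1$. If the bit $b$ is optimal for a continuation $\cQ$ after round $t$, let $(b,\cQ)$ be the continuation after round $t-1$ that plays $b$ and then follows $\cQ$. By~\eqref{eq:sure} and boundedness, we can fix $\epsilon\in(0,1)$ such that $b$ is optimal for $(1-\epsilon)\cS^b+\epsilon\cQ$, for every $t$, $b$ and $\cQ$.

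We can therefore reach any history with positive probability. Fix $0\le y<x\le n$ and bits $a_{y+1},\dots,a_{x-1}$. Starting from a continuation $\cR$ after round $x-1$, apply the map
\[
\cR\mapsto\bigl(a_t,\ (1-\epsilon)\cS^{a_t}+\epsilon\cR\bigr)\qquad\text{for }t=x-1,\dots,y+1.
\]
The result is a continuation $\Phi(\cR)$ after round $y$. With probability $q=\epsilon^{x-1-y}$, it plays the given bits and then follows $\cR$. The agents know in round $x$ whether they are on this branch. The other branches do not depend on $\cR$.

\subsection{Stakes}

The first lemma shows that every agent's loss responds to a decision in proportion to its index. Let $r_x(a)$ be the indicator that the real units $u\in[0,1)$ meet round $x$ under the string $a$.

\begin{lemma}\label{lem:stake}
There are numbers $\lambda_{i,x}(a)$, depending on $a$ only through $a_{<x}$, such that for every continuation $\cQ$ after round $x$,
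\begin{equation}\label{eq:stake}
\ell_i(a_{<x}1;\cQ)-\ell_i(a_{<x}0;\cQ)=\lambda_{i,x}(a)\,A_x(\cQ).
\end{equation}
Moreover, $\lambda_{i,x}(a)\le0$ if Agent $i$ does not own $x$, and $\sum_i\lambda_{i,x}(a)=r_x(a)$.
\end{lemma}

\begin{proof}
Let $F_i(\cQ)$ be the left side of~\eqref{eq:stake}, and suppose that Agent $i$ does not own $x$. Let $b$ be optimal for $\cQ$. Consider the environment $\Phi((b,\cQ))$ built with $y=0$ and the bits $a_{<x}$. Let the owner of $x$ flip its bit on the distinguished branch only. By safety, this does not raise the expected loss of Agent $i$. Hence $F_i(\cQ)\le0$ if $A_x(\cQ)\ge0$, and $F_i(\cQ)\ge0$ if $A_x(\cQ)\le0$.

In particular, $F_i$ vanishes whenever $A_x$ does. If $A_x(\cQ)>0>A_x(\cQ')$, then some mixture of the two has index zero, and so $F_i(\cQ)/A_x(\cQ)=F_i(\cQ')/A_x(\cQ')$. Both signs occur by~\eqref{eq:sure}. Thus this ratio is a constant, and it is nonpositive.

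By budget balance, $\sum_iF_i(\cQ)$ is the change in the expected real cost, which is $r_x(a)A_x(\cQ)$. This gives~\eqref{eq:stake} for the owner, and the last claim.
\end{proof}

The second lemma shows that these stakes travel along the routes of the goods.

\begin{lemma}\label{lem:flow}
Let $1\le y<x\le n$, and let $a^0$ and $a^1$ be strings that agree except that $a^b_y=b$. Let $\rho^b$ be the indicator that a unit $u\in[0,1)$ which meets round $y$ and follows $a^b$ also meets round $x$. Then, for every $i$,
\[
\lambda_{i,x}(a^1)-\lambda_{i,x}(a^0)=\lambda_{i,y}(a^0)\,(\rho^1-\rho^0).
\]
\end{lemma}

\begin{proof}
Consider two continuations after round $x-1$,
\[
\cR=\bigl(0,\ (1-\epsilon)\cS^0+\epsilon\cS^1\bigr),\qquad
\cR'=(1-\epsilon)(0,\cS^0)+\epsilon(1,\cS^1).
\]
The value of $\theta$ is learned just after the decision of round $x$ in $\cR$, and just before it in $\cR'$. Put $\cQ=\Phi(\cR)$ and $\cQ'=\Phi(\cR')$, using the common bits of $a^0$ and $a^1$ between $y$ and $x$.

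Couple $\cQ$ and $\cQ'$ in the natural way. They give the same $\theta$ and the same bits, except on one event of probability $q\epsilon$. On that event the prescribed bits are played, bit $x$ changes from $0$ to $1$, and $\cS^1$ follows. Let $\gamma=q\epsilon A_x(\cS^1)\ne0$. By~\eqref{eq:stake} at round $x$,
\[
\ell_i(a^0_{<y}b;\cQ')-\ell_i(a^0_{<y}b;\cQ)=\gamma\,\lambda_{i,x}(a^b)\qquad(b=0,1).
\]
In the same way, the expected cost of a unit that meets round $y$ with decision $b$ changes by $\gamma\rho^b$. Hence $A_y(\cQ')-A_y(\cQ)=\gamma(\rho^1-\rho^0)$. Subtract the displayed identity for $b=0$ from the one for $b=1$, apply~\eqref{eq:stake} at round $y$ to $\cQ'$ and to $\cQ$, and divide by $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathbf 0$ be the all-zero string, and put $U_{j,k}=\lambda_{j,(j,k)}(\mathbf 0)$ and $U_{j,0}=0$. Under $\mathbf 0$, the real units stay at the source throughout the block of Agent $N$. So Lemma~\ref{lem:stake} gives $U_{N,k}\ge1$ for all $k\in[L]$. We claim that
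\begin{equation}\label{eq:pascal}
U_{j-1,k}\ge U_{j-1,k-1}+U_{j,k}\qquad(2\le j\le N,\ k\in[L]).
\end{equation}

Put $x=(j-1,k)$ and $y=(j,k)$. If $k=1$, let $a=\mathbf 0$. Otherwise let $a$ have a single $1$, in round $(j-1,k-1)$, which comes after $y$. A unit that meets $(j-1,k-1)$ meets $x$ exactly when it waits. Thus, by Lemma~\ref{lem:flow} if $k\ge2$ and trivially if $k=1$,
\[
\lambda_{j-1,x}(a)=U_{j-1,k}-U_{j-1,k-1}.
\]
Now let $a'$ be $a$ with bit $y$ set to $1$. A unit shipped in round $y$ meets $x$. Under $a$, a unit that waits in round $y$ stays until the block of Agent $j$ has ended, and so does not meet $x$. Lemma~\ref{lem:flow} gives
\[
\lambda_{j,x}(a')-\lambda_{j,x}(a)=\lambda_{j,y}(a)=U_{j,k}.
\]
Agent $j$ does not own $x$, so $\lambda_{j,x}(a')\le0$ and therefore $\lambda_{j,x}(a)\le-U_{j,k}$. By Lemma~\ref{lem:stake},
\[
\lambda_{j-1,x}(a)=r_x(a)-\sum_{i\ne j-1}\lambda_{i,x}(a)\ge U_{j,k}.
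\]
This proves~\eqref{eq:pascal}. Pascal's rule then gives $U_{j,k}\ge\binom{k-1+N-j}{N-j}$, and in particular $U_{1,L}\ge\binom{L+N-2}{N-1}$.

The two sequences in the theorem are those encoded by $0^n$ and $0^{n-1}1$. In both, no goods reach stage $2$ before round $n+1$, so the shipments are the same. Since $A_n(\cS^0)=1$, identity~\eqref{eq:stake} shows that the two values of $\ell_1$ under zero demand differ by $U_{1,L}$.

Finally, consider the contract~\eqref{eq:contract}. For $u\in[0,1)$ and $j<N$, recursion~\eqref{eq:weights} gives $w_j(u,t)=0$ before the block of Agent $j$, and $w_j(u,(j,k))=\binom{k+N-2-j}{N-1-j}$. All copies of $u$ opened in account $1$ during the block of Agent $1$ meet round $n$. Shipping each of them in that round adds $A_n(\cS^0)=1$ to its cost, and no other copy is affected. The difference in $\ell_1=\Psi_1$ is therefore
\[
\sum_{k=1}^L\binom{k+N-3}{N-2}=\binom{L+N-2}{N-1},
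\]
as claimed.\qed

\end{document}
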